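\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\fp}{\mathfrak p}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bt}{\mathbf t}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
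\DeclareMathOperator{\ad}{ad}

\title{\bf Minimal Control Times for Stochastic Symmetric Hyperbolic Systems with Constant Coefficients and Arbitrary Multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic first-order symmetric hyperbolic systems with constant coefficients in a bounded Lipschitz domain of $\R^n$. An internal control acts in the diffusion term and enters the drift through a matrix. A second control acts on the whole boundary, as the trace of an $H^s$-valued trajectory. Without any assumption on the multiplicities of the characteristics, we give a necessary and sufficient condition for exact controllability in finite time, and we find the minimal time on convex domains. When the matrix is scalar, and also for deterministic systems, the condition is $0\notin\cV$, where $\cV$ is the closure of the set of group velocities computed away from eigenvalue crossings. The minimal time is then the longest time needed to cross the convex domain at one of these velocities, so conical refraction has no effect on it. We also treat the boundary control alone. Under a generic irreducibility assumption on the coefficients, null controllability holds if and only if $0\notin\conv\cV$. This is exactly the structural condition of Li, L\"u, Wang and Yang, and on convex domains the minimal time is the infimum of their thresholds.
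\end{abstract}

\section{Introduction and main results}\label{S1}

Small perturbations of rivers, gases, plasmas and electromagnetic fields obey symmetric hyperbolic systems. In one space dimension their boundary controllability and minimal control times have a well developed theory \cite{Ru78,HO}. In several dimensions two methods are available. The first uses a multiplier or a Carleman weight \cite{El,FTY}. It requires a special structure and need not give the best time. The second lets singularities escape along rays \cite{Ru73,Lit,BLR}. It is sharp, but it is designed for characteristics that do not cross. Crossings occur in crystal optics, in magnetohydrodynamics and in discrete velocity models. At a crossing, singularities undergo conical refraction \cite{Lud} and may travel more slowly than every ordinary ray.

In the stochastic case, exact controllability is known for transport, wave and Maxwell equations \cite{Lu14,LZ19,SWY}; see also \cite{LZ21}, and \cite{LW} for a method that lifts deterministic results. The work closest to ours is that of Li, L\"u, Wang and Yang \cite{LLWY}. They ask under which conditions a multi-dimensional stochastic symmetric system is exactly controllable. They give a sufficient condition, recalled below, and observe that it can fail for wave-like models. We answer their question for all systems with constant coefficients. As far as we know, the answer is new for deterministic systems too.

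We first fix the notation. Let $W$ be a one-dimensional Brownian motion and $\{\mathcal F_t\}$ its augmented natural filtration. A subscript $\F$ indicates a space of adapted processes. Let $G\subset\R^n$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$, and let $G_\delta=\{x:\operatorname{dist}(x,G)<\delta\}$. Throughout, $A_1,\dots,A_n,B_1,B_2,B_3$ are \emph{constant} real $N\times N$ matrices, the $A_j$ are symmetric, and $A(\xi)=\sum_j\xi_jA_j$. The control system is
\begin{equation}\label{sys}
\begin{cases}
dy+\sum_{j=1}^nA_jy_{x_j}\,dt=(B_1y+B_3v)\,dt+(B_2y+v)\,dW(t)&\text{in }(0,T)\times G,\\
y_-=u&\text{on }(0,T)\times\Gamma,\\
y(0)=y_0&\text{in }G,
\end{cases}
\end{equation}
where $y_-$ is the projection of $y$ on the negative spectral subspace of $A(\nu)$. Since $u$ acts on all of $\Gamma$, we follow \cite{Ru73,Lit} and read it off from the trajectory. Fix an integer $s\ge0$ and write $H^s(G)=H^s(G;\R^N)$.

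\begin{definition}
An \emph{$H^s$-trajectory} is a pair
\[
(y,v)\in C_\F([0,T];L^2(\Omega;H^s(G)))\times L^2_\F(0,T;H^s(G))
\]
that satisfies the first line of \eqref{sys} when tested against $C_0^\infty(G)$. The system is \emph{exactly controllable} at time $T$ if every $y_0\in H^s(G)$ is joined to every $y_1\in L^2_{\mathcal F_T}(\Omega;H^s(G))$ by an $H^s$-trajectory. It is \emph{null controllable} if this holds for $y_1=0$. A number is the \emph{minimal time} for such a property if the property holds at all larger times and fails at all smaller ones.
\end{definition}

If $s\ge1$, the control $u=y_-$ lies in $L^2_\F(0,T;L^2(\Gamma))$, and the energy estimate shows that $(y_0,u,v)$ determines the trajectory. The solutions used in \cite{LLWY} are $H^0$-trajectories, so our negative results apply to them. All our criteria and times are independent of $s$.

The hypothesis of \cite{LLWY} is the following.

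\begin{condition}\label{cond1}
There are $\eta\in C^1(\overline G)$ and $c_0>0$ such that $A(\nabla\eta)\le-c_0I$ on $\overline G$.
\end{condition}

Their result is exact controllability for $T>T_0=(\max\eta-\min\eta)/c_0$.

Call $\xi\in\R^n\setminus\{0\}$ \emph{regular} if $A(\xi)$ has the largest possible number of distinct eigenvalues. Regular points form a dense open cone. Near each of them the eigenvalues are analytic and of constant multiplicity. Put
\[
\cV=\overline{\{\nabla\lambda(\xi):\ \xi\text{ regular},\ \lambda\text{ an eigenvalue branch of }A\text{ near }\xi\}},\qquad \cK=\conv\cV .
\]
Both sets are compact. Let $q(\tau,\xi)$ be the product of the distinct irreducible factors of $\det(\tau I+A(\xi))$.

\begin{theorem}\label{thmA}
Let $B_3$ be a multiple of the identity, possibly zero. The following are equivalent.
\begin{enumerate}
\item[(a)] System \eqref{sys} is exactly controllable at some time.
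\item[(b)] $0\notin\cV$.
\item[(c)] There is $C>0$ such that $|\partial_\tau q|\le C|\nabla_\xi q|$ at every real zero of $q$.
\end{enumerate}
If $G$ is convex, the minimal time of exact controllability is
\[
T_*=\sup\{T\ge0:\ T\cV\cap(G-G)\ne\emptyset\}.
\]
The same statements hold for the deterministic system $y_t+\sum_jA_jy_{x_j}=B_1y$.
\end{theorem}

Thus the velocities created at crossings do not count, even when they trap singularities; see Example \ref{ex2}.

A general matrix $B_3$ couples the characteristic families, and single velocities must be replaced by finite sets of velocities. A \emph{resolution} is a family $\cP=(P_a)$ of nonzero orthogonal projections of $\Cx^N$ with mutually orthogonal ranges and sum $I$. We write $X^\cP=\sum_aP_aXP_a$. Let $\Lambda$ be Hermitian and commute with every $P_a$. A sequence of Hermitian matrices $\Lambda_k$ \emph{separates into} $(\cP,\Lambda)$ if there are real numbers $\tau_a^k$, with $|\tau^k_a-\tau^k_b|\to\infty$ for $a\ne b$, such that
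\begin{equation}\label{sep}
e^{-it\Lambda_k}-\sum_ae^{-it\tau_a^k}e^{-it\Lambda}P_a\longrightarrow0\quad\text{locally uniformly in }t\in\R .
\end{equation}
In other words, the eigenvalues of $\Lambda_k$ form clusters that move apart, and $\Lambda$ records what remains inside each cluster. Put
\begin{equation}\label{BR}
B=-(B_1-B_3B_2)^\top,\qquad R=-B_3^\top .
\end{equation}

\begin{definition}\label{defloc}
A \emph{localization} is a pair $\fp=(\cP,\Lambda)$ into which $A(\xi_k)$ separates for some sequence $\xi_k\in\R^n$. It is \emph{ballistic} if there are $\bc_a\in\R^n$ with
\[
P_aA(\xi)P_a=(\bc_a\cdot\xi)P_a\qquad\text{for all }a\text{ and }\xi .
\]
A \emph{velocity set} is a set $S=\{\bc_a:P_aE\ne0\}$, where $\fp$ is a ballistic localization and $E\ne0$ is a subspace of $\Cx^N$ invariant under all $P_a$, under $-i\Lambda+B^\cP$ and under $R$.
\end{definition}

For an open set $U\subset\R^n$ let
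\[
\cT(U)=\sup\{T\ge0:\ x+T\conv(S\cup\{0\})\subset U\text{ for some }x\text{ and some velocity set }S\},
\]
and put
\[
T_-=\cT(G),\qquad T_+=\inf_{\delta>0}\cT(G_\delta),\qquad c_*=\inf_S\max_{\bc\in S}|\bc| .
\]

\begin{theorem}\label{thmB}
Let $B_1,B_2,B_3$ be arbitrary constant matrices.
\begin{enumerate}
\item[(i)] If $T>T_+$, system \eqref{sys} is exactly controllable at time $T$.
\item[(ii)] If $T<T_-$, it is not null controllable at time $T$.
\item[(iii)] It is exactly controllable at some time if and only if $c_*>0$. If $G$ is convex, then $T_-=T_+$ is the minimal time.
\end{enumerate}
\end{theorem}

Our last result concerns the boundary control alone. We assume that the noise mixes the components.

\begin{condition}\label{cond2}
For some $\xi_0\in\R^n$, the matrices $B_1-iA(\xi_0)$ and $B_2$ have no common invariant subspace other than $0$ and $\Cx^N$.
\end{condition}

Taking $\xi_0=0$, we see that this holds for all pairs $(B_1,B_2)$ outside a proper algebraic set.

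\begin{theorem}\label{thmC}
Assume Condition \ref{cond2} and impose $v\equiv0$. Then \eqref{sys} is null controllable at some time if and only if $0\notin\cK$, that is, if and only if Condition \ref{cond1} holds. If $G$ is convex, the minimal time of null controllability is
\[
T_\sharp=\sup\{T\ge0:\ T\cK\cap(G-G)\ne\emptyset\},
\]
and $T_\sharp$ is the infimum of $T_0$ over all $(\eta,c_0)$ in Condition \ref{cond1}.
\end{theorem}

So Condition \ref{cond1} and the time $T_0$ can be far from necessary when both controls are used, but for generic constant coefficients they describe the problem with one control exactly. Condition \ref{cond2} cannot be omitted, as Theorem \ref{thmA} shows for $B_2=0$.

\begin{remark}
The paper \cite{LLWY} allows variable $A_j$ and rough random $B_i$, whereas our proofs need translation invariance. We claim nothing for $T\in[T_-,T_+]$. For $s=0$ we do not claim that $u$ is square integrable, and this is false in general. For $y_t+y_{x_1}=0$ in the unit disc and $T>2$, integration along characteristics gives $\int_G|y(T)|^2(1-x_2^2)^{-1/2}dx\le\|u\|_{L^2}^2$, so square integrable controls do not reach all of $L^2(G)$. Here the nonzero eigenvalue of $A(\nu)$ is not bounded away from zero, which the appendix of \cite{LLWY} requires.
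\end{remark}

The proof of Theorem \ref{thmB}(i) does not follow singularities through crossings. If observability fails, a translation in frequency produces a solution of a localized system that stays in $\overline G$ exactly. Its derivatives stay there too, and derivatives of high order concentrate at frequencies where a cluster of eigenvalues splits. After fewer than $N$ repetitions only transport equations remain.

Several ingredients are classical. Localizations at infinity come from \cite{ABG} and \cite[Section 10.2]{Ho}. Passing from a failed estimate to an exact solution of a limit problem is the method of limit operators \cite{RRS}, and we select the translation by averaging as in \cite{Lieb}. Lemma \ref{lemavg}(ii) is the secular approximation, as in \cite{Da}. The reduction to a backward equation is due to Peng \cite{Pe}, and Proposition \ref{propK}(i) uses the Gibbs states of \cite{Wi}. Theorem \ref{thmC} rests on a propagation result for wave front sets. Such results were called for in \cite{LZ19}; see \cite{Ab} for noise in the principal part.

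Section \ref{S2} interprets the criteria, derives Theorem \ref{thmA} from Theorem \ref{thmB} and gives examples. Section \ref{S3} studies the adjoint system and its localizations. Section \ref{S4} proves Theorem \ref{thmB}(i). Section \ref{S5} completes the proof of Theorem \ref{thmB} and proves Theorem \ref{thmC}. Two lemmas on matrices are proved in Appendix \ref{SA}.

\section{The geometric interpretation of the criteria}\label{S2}

Let $\lambda$ be an eigenvalue branch near a regular point, with eigenprojection $\Pi$. Differentiating $A\Pi=\lambda\Pi$ and multiplying on the left by $\Pi$ gives
\begin{equation}\label{HF}
\Pi A_j\Pi=(\partial_{\xi_j}\lambda)\Pi .
\end{equation}
In particular $\nabla\lambda=(\langle A_je,e\rangle)_{j=1}^n$ for every unit eigenvector $e$ of this branch.

\begin{proposition}\label{propV}
Every group velocity at a regular point is a velocity $\bc_a$ of some ballistic localization. Conversely, every such $\bc_a$ belongs to $\cV$.
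\end{proposition}

\begin{proof}
If $\omega$ is regular, $A(k\omega)$ separates into $(\cP,0)$, where $\cP$ consists of the eigenprojections of $A(\omega)$. This localization is ballistic by \eqref{HF}.

Conversely, let $A(\xi_k)$ separate into a ballistic pair $(\cP,\Lambda)$. Changing $\xi_k$ by $o(1)$ does not affect \eqref{sep}, so we may take $\xi_k$ regular. Multiply \eqref{sep} by $e^{it\tau^k_a-t^2/4}$ and integrate over $\R$. The Riemann--Lebesgue lemma gives
\[
\exp\big(-(A(\xi_k)-\tau_a^k)^2\big)\longrightarrow e^{-\Lambda^2}P_a .
\]
Let $e_k$ be a unit eigenvector of $A(\xi_k)$ that realizes the largest eigenvalue of the left side. A subsequence converges to an eigenvector of $e^{-\Lambda^2}P_a$ with positive eigenvalue, hence to a unit vector in the range of $P_a$. Along it, the group velocities $(\langle A_je_k,e_k\rangle)_j$ tend to $\bc_a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}, assuming Theorem \ref{thmB}]
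Since $R$ is scalar, any eigenvector of $-i\Lambda+B^\cP$ in the range of $P_a$ spans an admissible subspace $E$. So each $\{\bc_a\}$ is a velocity set. By Proposition \ref{propV}, $c_*=\min_{\cV}|\bc|$, and for open $U$ the number $\cT(U)$ is the supremum of those $T$ for which $U$ contains a segment $[x,x+T\bc]$ with $\bc\in\cV$. This gives the equivalence of (a) and (b), and the value of $T_*$.

At a regular $\xi$ the roots $\tau=-\lambda(\xi)$ of $q(\cdot,\xi)$ are simple, and $\nabla\lambda=\nabla_\xi q/\partial_\tau q$. Such points are dense in the real zero set of $q$, because eigenvalues are continuous. Hence (b) and (c) are equivalent.

For the deterministic system take $B_2=B_3=0$. The expectation of a trajectory of \eqref{sys} is a deterministic solution, and a deterministic solution is a trajectory with $v=0$. So parts (i) and (ii) of Theorem \ref{thmB} both carry over.
\end{proof}

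Let $\lambda_{\max}(\xi)$ and $\lambda_{\min}(\xi)$ be the extreme eigenvalues of $A(\xi)$.

\begin{proposition}\label{propK}
\begin{enumerate}
\item[(i)] The support function of $\cK$ is $\lambda_{\max}$. Given $\bc\in\cK$, $\varepsilon>0$ and a dense set of regular points, there is a point $\omega$ in that set such that $\bc$ lies within $\varepsilon$ of a convex combination of the group velocities at $\omega$.
\item[(ii)] Condition \ref{cond1} holds if and only if $0\notin\cK$.
\item[(iii)] If $G$ is convex, then $T_\sharp=\inf T_0$, with $\inf\emptyset=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $\lambda_{\max}$ is sublinear, so it is the support function of a compact convex set $\cK'$. By \eqref{HF}, $\cK\subset\cK'$. For $\bc\in\cK'$ the smooth function
\[
F(\xi)=\log\tr e^{A(\xi)}-\bc\cdot\xi
\]
is nonnegative. Hence $\inf|\nabla F|=0$, and $|\nabla F(\omega)|<\varepsilon$ for some $\omega$ in the given dense set. Listing the eigenvalues with multiplicity, we have
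\[
\nabla F(\omega)+\bc=\sum_l\theta_l\nabla\lambda_l(\omega),\qquad\theta_l=e^{\lambda_l(\omega)}/\tr e^{A(\omega)} .
\]
This proves the approximation property, and with it $\cK'\subset\cK$.

(ii) Both statements say that $\lambda_{\max}(\xi)<0$ for some $\xi$. For Condition \ref{cond1} one can then take $\eta=\xi\cdot x$.

(iii) Under Condition \ref{cond1} we have $\bc\cdot\nabla\eta\le-c_0$ for all $\bc\in\cK$. Integration along segments gives $T_\sharp\le T_0$. If $T>T_\sharp$, we separate $T\cK$ from the open convex set $G-G$. We obtain $\omega\neq0$ with $T\lambda_{\min}(\omega)\ge\sup_{x,x'\in G}\omega\cdot(x-x')>0$. Then $\eta=-\omega\cdot x$ and $c_0=\lambda_{\min}(\omega)$ give $T_0\le T$.
\end{proof}

In the first three examples $B_3$ is scalar and $G$ is a ball of diameter $d$.

\begin{example}[Shallow water]
Around a uniform flow $U\in\R^2$ with wave speed $c$, the eigenvalues are $U\cdot\xi$ and $U\cdot\xi\pm c|\xi|$. So $\cV$ consists of $U$ and the circle of radius $c$ about $U$, and
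\[
T_*=\frac{d}{\min\{|U|,\,\big||U|-c\big|\}} .
\]
Exact controllability fails only at rest and for critical flow, whereas Condition \ref{cond1} requires $|U|>c$. Under Condition \ref{cond2}, the boundary control alone gives null controllability exactly when $|U|>c$.
\end{example}

\begin{example}[A crossing with slow singularities]\label{ex2}
Let $A(\xi)=\operatorname{diag}(\varepsilon\xi_1+\xi_2,\varepsilon\xi_1-\xi_2)$ with $\varepsilon\ge0$. Then $\cV=\{(\varepsilon,\pm1)\}$, so $T_*=d/\sqrt{1+\varepsilon^2}$, while $T_0\ge T_\sharp=d/\varepsilon$. For a nonzero skew-symmetric $B_1$, the deterministic system has the solutions $\phi(x_1-\varepsilon t)w(t,x_2)$, where $w$ solves a one-dimensional massive Dirac equation. Such waves leave a tail behind them. The singularities of $\phi$ therefore leave $G$ only at speed $\varepsilon$, and this does not delay the control.
\end{example}

\begin{example}[Moving media]
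Replacing $A(\xi)$ by $A(\xi)+(U\cdot\xi)I$ translates $\cV$ by $U$. The set $\cV$ is semialgebraic of dimension at most $n-1$, since $\nabla\lambda$ is homogeneous of degree zero. So every symmetric system becomes exactly controllable under any uniform drift $U$ outside the compact null set $-\cV$. This applies to linearized ideal magnetohydrodynamics in symmetric form, whose characteristics cross.
\end{example}

\begin{example}[The role of $B_3$]
Let $n=1$, $G=(0,d)$ and $A_1=\operatorname{diag}(0,1)$. The set $\{0,1\}$ is always a velocity set, and $\{0\}$ is one exactly when $(B_3)_{12}=0$. So the system is exactly controllable if and only if $(B_3)_{12}\ne0$, and then the minimal time is $d$.
\end{example}

\section{The adjoint system and its localizations}\label{S3}

From now on $H^\mu=H^\mu(\R^n;\Cx^N)$, with norm $\|\cdot\|_\mu$. We write $D=-i\nabla$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. With $B$ and $R$ as in \eqref{BR}, put $L(\xi)=-iA(\xi)+B$. The adjoint system is the forward equation
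\begin{equation}\label{adj}
dz=L(D)z\,dt+Rz\,dW(t)\quad\text{in }(0,T)\times\R^n,\qquad z(0)=f,
\end{equation}
where $f\in H^\mu$ is deterministic. Since $|e^{tL(\xi)}|\le e^{|t||B|}$, it is well posed in every $H^\mu$.

In terms of $w=B_2y+v$, the first line of \eqref{sys} is the case $F=0$ of
\begin{equation}\label{whole}
dy+\sum_jA_jy_{x_j}\,dt=(-B^\top y-R^\top w+F)\,dt+w\,dW(t).
\end{equation}
Suppose that $y\in C_\F([0,T];L^2(\Omega;H^s))$ and $w,F\in L^2_\F(0,T;H^s)$ satisfy \eqref{whole} in all of $\R^n$, and let $f\in H^{-s}$. Mollification in $x$ commutes with both equations. It\^o's formula therefore gives, for the bilinear pairing,
\begin{equation}\label{dual}
\E\langle y(T),z(T)\rangle-\langle y(0),f\rangle=\E\int_0^T\langle F,z\rangle\,dt .
\end{equation}

For a localization $\fp=(\cP,\Lambda)$ define
\[
L_\fp(\xi)=-i\Lambda+L(\xi)^\cP,\qquad U_a(t,\xi)=e^{tL_\fp(\xi)}P_a .
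\]
For a word $\ba=(a_0,\dots,a_m)$ and $\bt=(t_0,\dots,t_m)$, with $m\ge0$, put
\[
\Phi^\fp_\ba(\bt,\xi)=U_{a_m}(t_m,\xi)\,R\,U_{a_{m-1}}(t_{m-1},\xi)\,R\cdots R\,U_{a_0}(t_0,\xi).
\]
Let $\Delta_m=\{\bt\in[0,\infty)^{m+1}:\sum_jt_j\le T\}$. Then
\begin{equation}\label{bound}
|\Phi^\fp_\ba(\bt,\xi)|\le e^{T|B|}|R|^m\quad\text{on }\Delta_m\times\R^n,\qquad|\Delta_m|=\frac{T^{m+1}}{(m+1)!}.
\end{equation}
The sequence $\xi_k=0$ gives the trivial localization $\fp_0=(\{I\},0)$. It has one word for each $m$, and we denote the corresponding product by $\Phi_m$. Iterating Duhamel's formula expands $z(t)$ into iterated It\^o integrals, which are mutually orthogonal. Hence, for every smooth $\varphi$ that is bounded together with all its derivatives,
\begin{equation}\label{chaos}
\E\int_0^T\|\varphi z(t)\|_\mu^2\,dt=\sum_{m\ge0}\int_{\Delta_m}\|\varphi\,\Phi_m(\bt,D)f\|_\mu^2\,d\bt .
\end{equation}

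\begin{definition}
Let $K\subset\R^n$ be compact. A distribution $f\in\bigcup_\mu H^\mu$ is \emph{confined in $K$ for $\fp$} if $\supp\Phi^\fp_\ba(\bt,D)f\subset K$ for all $m$, all words $\ba=(a_0,\dots,a_m)$ and all $\bt\in\Delta_m$.
\end{definition}

Such an $f$ is itself supported in $K$. Its derivatives are confined in $K$, and for scalar $\rho\in C_0^\infty$ the function $\rho*f$ is confined in $K+\supp\rho$.

The next lemma holds in any finite-dimensional Hilbert space. It is proved in Appendix \ref{SA}.

\begin{lemma}\label{lemavg}
\begin{enumerate}
\item[(i)] Every sequence of Hermitian matrices $\Lambda_k$ has a subsequence that separates into some $(\cP,\Lambda)$. If the diameter of the spectrum of $\Lambda_k$ tends to infinity, $\cP$ can be taken with at least two members.
\item[(ii)] If $\Lambda_k$ separates into $(\cP,\Lambda)$ as in \eqref{sep}, then for every matrix $X$, locally uniformly in $t$,
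\[
e^{t(-i\Lambda_k+X)}-\sum_ae^{-it\tau^k_a}e^{t(-i\Lambda+X^\cP)}P_a\longrightarrow0 .
\]
\end{enumerate}
\end{lemma}

Let $\fp=(\cP,\Lambda)$ be a localization and let $\zeta_k\in\R^n$. Suppose that, for each $a$, the restriction of $\Lambda+A(\zeta_k)^\cP$ to the range of $P_a$ separates. By Lemma \ref{lemavg}(i) this is always true along a subsequence. Taking the direct sum over $a$, we obtain a pair $\fp'=(\cP',\Lambda')$, with $\cP'=(P'_b)$, and phases $\sigma^k_b$. We call $\fp'$ a \emph{limit of $\fp$ along $\zeta_k$}. We write $b\prec a$ if $P'_bP_a=P'_b$, and $\bb\prec\ba$ if $b_j\prec a_j$ for all $j$. By definition, the localizations are the limits of $\fp_0$.

\begin{lemma}\label{lemlim}
Let $\fp'$ be a limit of a localization $\fp$ along $\zeta_k$.
\begin{enumerate}
\item[(i)] $\fp'$ is a localization.
\item[(ii)] Let $f_k\to f$ in $H^\mu$ and let $\varphi$ be as in \eqref{chaos}. For every word $\ba=(a_0,\dots,a_m)$,
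\begin{equation}\label{limit}
\lim_{k\to\infty}\int_{\Delta_m}\|\varphi\,\Phi^\fp_\ba(\bt,D+\zeta_k)f_k\|^2_\mu\,d\bt
=\sum_{\bb\prec\ba}\int_{\Delta_m}\|\varphi\,\Phi^{\fp'}_\bb(\bt,D)f\|^2_\mu\,d\bt .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A(\xi_l)$ separate into $\fp$ with phases $\tau^l_a$. For fixed $k$, apply Lemma \ref{lemavg}(ii) with $X=-iA(\zeta_k)$. We can choose $l=l(k)$ so large that
\[
\Big|e^{-itA(\xi_l+\zeta_k)}-\sum_ae^{-it\tau^l_a}e^{-it(\Lambda+A(\zeta_k)^\cP)}P_a\Big|\le\frac1k\qquad\text{for }|t|\le k,
\]
and that $|\tau_a^l-\tau_{a'}^l|\ge k+2\max_b|\sigma^k_b|$ for $a\ne a'$. Then $A(\xi_{l(k)}+\zeta_k)$ separates into $\fp'$, with phases $\tau_a^{l(k)}+\sigma_b^k$ for $b\prec a$.

(ii) Apply Lemma \ref{lemavg}(ii) in the range of $P_a$, with $X=P_aL(\xi)P_a$. For all $t$ and $\xi$ it gives
\[
e^{tL_\fp(\xi+\zeta_k)}P_a-\sum_{b\prec a}e^{-it\sigma_b^k}e^{tL_{\fp'}(\xi)}P'_b\longrightarrow0 .
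\]
We multiply these relations and use \eqref{bound} and dominated convergence. It follows that
\[
\Phi^\fp_\ba(\bt,D+\zeta_k)f_k-\sum_{\bb\prec\ba}\exp\Big(-i\sum_jt_j\sigma^k_{b_j}\Big)\Phi^{\fp'}_\bb(\bt,D)f\longrightarrow0\quad\text{in }L^2(\Delta_m;H^\mu).
\]
For two different words $\bb\prec\ba$, the distance between the vectors $(\sigma^k_{b_j})_{j=0}^m$ tends to infinity. Multiply the sum by $\varphi$ and expand its squared norm. The cross terms tend to zero by the Riemann--Lebesgue lemma, which gives \eqref{limit}.
\end{proof}

For a ballistic localization, $L_\fp(\xi)P_a=(L_\fp(0)-i\bc_a\cdot\xi)P_a$. Therefore
\begin{equation}\label{ball}
\big(\Phi^\fp_\ba(\bt,D)f\big)(x)=\Phi^\fp_\ba(\bt,0)\,f\Big(x-\sum_jt_j\bc_{a_j}\Big).
\end{equation}

\section{Proof of the observability estimate and of exact controllability}\label{S4}

Fix a real function $\chi\in C^\infty(\R^n)$ whose zero set is exactly $\overline G$ and which equals $1$ outside a ball.

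\begin{proposition}\label{propobs}
Let $T>T_+$. There is $C>0$ such that, for every $f\in H^{-s}$ supported in $\overline G$, the solution of \eqref{adj} satisfies
\begin{equation}\label{obs}
\|f\|^2_{-s}\le C\,\E\int_0^T\|\chi z(t)\|^2_{-s}\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Choose $\delta>0$ with $\cT(G_{(N+1)\delta})<T$. We suppose that \eqref{obs} is false and reach a contradiction in three steps.

\medskip
\textbf{Step 1. An exactly confined distribution.}

By \eqref{chaos} there are $g_k$ supported in $\overline G$ such that
\[
\|g_k\|_{-s}=1,\qquad\sum_m\int_{\Delta_m}\|\chi\Phi_m(\bt,D)g_k\|^2_{-s}\,d\bt\le\frac1k .
\]
For $\zeta\in\R^n$ put
\[
I_\zeta(g)=\|e^{-i\zeta\cdot x}g\|^2_{-n-s},\qquad J_\zeta(g)=\int_{|\xi-\zeta|<1}|\hat g(\xi)|^2\,d\xi .
\]
Fubini's theorem and Peetre's inequality $\langle\xi\rangle\le\sqrt2\langle\zeta\rangle\langle\xi-\zeta\rangle$ give, for all $g\in H^{-s}$,
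\[
\int I_\zeta(g)\langle\zeta\rangle^{-2s}d\zeta\le C\|g\|^2_{-s},\qquad
\int J_\zeta(g)\langle\zeta\rangle^{-2s}d\zeta\ge C^{-1}\|g\|^2_{-s}.
\]
Comparing these integrals, we find $\zeta_k\in\R^n$ and a constant $C_1$ independent of $k$ with
\begin{equation}\label{select}
I_{\zeta_k}(g_k)+k\sum_m\int_{\Delta_m}I_{\zeta_k}\big(\chi\Phi_m(\bt,D)g_k\big)\,d\bt\le C_1J_{\zeta_k}(g_k).
\end{equation}
The right side is positive, since $\hat g_k$ is entire and not identically zero. Set
\[
f_k=J_{\zeta_k}(g_k)^{-1/2}e^{-i\zeta_k\cdot x}g_k .
\]
These distributions are supported in $\overline G$ and bounded in $H^{-n-s}$. Along a subsequence they converge in $H^{-n-s-1}$ to some $f$. We have $\int_{|\xi|<1}|\hat f|^2=1$, so $f\neq0$. Along a further subsequence, $\fp_0$ has a limit $\fp$ along $\zeta_k$. By \eqref{select}, for every $m$,
\[
\int_{\Delta_m}\|\chi\Phi_m(\bt,D+\zeta_k)f_k\|^2_{-n-s}\,d\bt\le\frac{C_1}k .
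\]
Now \eqref{limit} shows that $\chi\Phi^\fp_\ba(\bt,D)f=0$ for every word $\ba$ and almost every $\bt\in\Delta_m$. By continuity this holds for every $\bt$. Thus $f$ is confined in $\overline G$ for $\fp$.

\medskip
\textbf{Step 2. Reduction to a ballistic localization.}

Let $f\ne0$ be confined in a compact set $K$ for a localization $\fp=(\cP,\Lambda)$. After a mollification we may assume that $0\neq f\in C_0^\infty$ and that $f$ is confined in $K'=\{x:\operatorname{dist}(x,K)\le\delta\}$.

Suppose that $\fp$ is not ballistic. For some $a$, the compression of $A(\xi)$ to the range of $P_a$ then has a traceless part that is not identically zero. Let $\ell(\xi)$ be a nonzero real linear form which is the real or imaginary part of an entry of this traceless part. Let $\zeta_k$ be a point where $|\ell(\xi)|^k|\hat f(\xi)|$ attains its maximum $M_k>0$ over $\R^n$. For every $\xi$,
\[
|\ell(\zeta_k)|^k\,\|\hat f\|_{L^\infty}\ge|\ell(\xi)|^k|\hat f(\xi)| .
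\]
Since $\hat f\ne0$ on a dense set, taking $k$-th roots shows that $|\ell(\zeta_k)|\to\infty$. Hence the spectrum of $\Lambda+A(\zeta_k)^\cP$ in the range of $P_a$ has diameter tending to infinity. By Lemmas \ref{lemavg}(i) and \ref{lemlim}(i), along a subsequence of $\zeta_k$ the localization $\fp$ has a limit $\fp'$, which is a localization with strictly more projections than $\fp$.

Put
\[
f_k=M_k^{-1}e^{-i\zeta_k\cdot x}\,\ell(D)^kf .
\]
Then $\supp f_k\subset K'$ and $|\hat f_k|\le1=|\hat f_k(0)|$. So a subsequence converges in $H^{-n-1}$ to some $f'$ with $|\widehat{f'}(0)|=1$. Moreover,
\[
\Phi^\fp_\ba(\bt,D+\zeta_k)f_k=M_k^{-1}e^{-i\zeta_k\cdot x}\,\ell(D)^k\,\Phi^\fp_\ba(\bt,D)f
\]
is supported in $K'$. Applying \eqref{limit} with an arbitrary $\varphi\in C_0^\infty(\R^n\setminus K')$, we see that $f'\neq0$ is confined in $K'$ for $\fp'$.

We start from the result of Step 1 and repeat this construction. A resolution has at most $N$ members, so it can be repeated at most $N-1$ times. After a last mollification we have a ballistic localization $\fp$ and a function $0\ne f\in C_0^\infty$ confined for $\fp$ in a compact set $K\subset G_{(N+1)\delta}$.

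\medskip
\textbf{Step 3. Construction of a velocity set.}

Let $\mathfrak B$ be the linear span of all matrices $\Phi^\fp_\ba(\bt,0)$, with $\bt\in\R^{m+1}$ and $m\geq 0$. The product of two such matrices is either zero or another one, whose word contains all the letters of both factors. Hence $\mathfrak B$ is the algebra generated by the $P_a$, by $L_\fp(0)=-i\Lambda+B^\cP$ and by $R$.

Choose $x_0$ with $e=f(x_0)\ne0$. Let $E$ be a minimal nonzero $\mathfrak B$-invariant subspace of $\mathfrak Be$, and let $a^1,\dots,a^r$ be the indices with $P_aE\ne0$. Then $S=\{\bc_{a^1},\dots,\bc_{a^r}\}$ is a velocity set. By minimality, $\mathfrak Be'=E$ for every nonzero $e'\in E$. We can therefore choose $X_1,\dots,X_r\in\mathfrak B$ in turn, with $X_1e\in E$, so that
\[
P_{a^r}X_r\cdots P_{a^1}X_1e\ne0 .
\]
Expanding the $X_j$, we find a word $\ba=(a_0,\dots,a_m)$ that contains all of $a^1,\dots,a^r$ and for which $\bt\mapsto\Phi^\fp_\ba(\bt,0)e$ is not identically zero. This function is analytic, so it is nonzero on a dense subset of $\Delta_m$. By \eqref{ball} and the confinement of $f$, the point $x_0+\sum_jt_j\bc_{a_j}$ lies in $K$ for those $\bt$. As $K$ is closed, this holds for all $\bt\in\Delta_m$. Hence
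\[
x_0+T\conv(S\cup\{0\})\subset K\subset G_{(N+1)\delta},
\]
which contradicts the choice of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}(i)]
In this proof all functions are real. We use the following result of \cite{HP}; see also \cite[Theorem 4.10]{LZ21}. A backward evolution equation in a Hilbert space, whose drift is the generator of a $C_0$-group plus a bounded linear function of the unknowns and a square integrable source, has a unique adapted mild solution for each square integrable terminal value.

Extend $y_1$ to $\tilde y_1\in L^2_{\mathcal F_T}(\Omega;H^s)$. For $h\in L^2_\F(0,T;H^s)$, this result gives a solution
\[
(y,w)\in C_\F([0,T];L^2(\Omega;H^s))\times L^2_\F(0,T;H^s)
\]
of \eqref{whole} in $\R^n$ with $F=\chi h$ and $y(T)=\tilde y_1$. Since $\chi=0$ in $G$, the restriction of $(y,w-B_2y)$ to $G$ is an $H^s$-trajectory ending at $y_1$. Its initial value is deterministic. It has the form $y^0+\mathcal Lh$, where $y^0$ depends only on $\tilde y_1$ and $\mathcal L:L^2_\F(0,T;H^s)\to H^s(G)$ is bounded and linear.

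The dual of $H^s(G)$ is a closed subspace of $H^{-s}$ whose elements are supported in $\overline G$. By \eqref{dual}, $\mathcal L^*f=-\chi z$. Proposition \ref{propobs} says that $\mathcal L^*$ is bounded below, so $\mathcal L$ is onto. It remains to choose $h$ with $\mathcal Lh=y_0-y^0$.
\end{proof}

\section{The lack of controllability}\label{S5}

\begin{proof}[Proof of Theorem \ref{thmB}(ii)]
Let $T<T_-$. There are a velocity set $S$ and a point $x_0$ with $x_0+T\conv(S\cup\{0\})\subset G$. Let $\fp$, $\xi_k$ and $E$ be the corresponding objects in Definition \ref{defloc}. Take $f=\rho(\cdot-x_0)e$, where $0\ne e\in E$ and $0\neq\rho\in C_0^\infty$ is supported close to the origin. By the invariance of $E$, the vector $\Phi^\fp_\ba(\bt,0)e$ vanishes unless $\bc_{a_j}\in S$ for every $j$. So \eqref{ball} shows that $f$ is confined for $\fp$ in a compact set $K\subset G$. Choose a real $\psi\in C_0^\infty(G)$ equal to $1$ near $K$.

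Suppose that the system is null controllable. The $H^s$-trajectories ending at $0$ form a Banach space. By the open mapping theorem, each $y_0$ is the initial value of such a trajectory with norm at most $C\|y_0\|_{H^s(G)}$. The pair $(\psi y,\psi w)$ solves \eqref{whole} in $\R^n$ with $F=A(\nabla\psi)y$. Let $z_k$ solve \eqref{adj} with initial value $e^{i\xi_k\cdot x}f$. Applying \eqref{dual} and taking the supremum over $y_0$, we obtain
\[
\|e^{i\xi_k\cdot x}f\|^2_{-s}\le C\sum_j\E\int_0^T\|\psi_{x_j}z_k(t)\|_{-s}^2\,dt .
\]
Peetre's inequality gives $C^{-1}\|g\|_{-s}\le\langle\xi_k\rangle^s\|e^{i\xi_k\cdot x}g\|_{-s}\le C\|g\|_s$ for all $g\in H^s$. Together with \eqref{chaos}, this yields
\[
\|f\|_{-s}^2\le C\sum_j\sum_m\int_{\Delta_m}\|\psi_{x_j}\Phi_m(\bt,D+\xi_k)f\|_s^2\,d\bt .
\]
Since $\psi_{x_j}$ vanishes near $K$, each integral tends to zero by \eqref{limit}. By \eqref{bound} the series is dominated uniformly in $k$. Hence $f=0$, a contradiction.
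\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}(iii)]
If $G$ contains a ball of radius $r$, the definitions give
\[
r/c_*\le T_-\le T_+\le\operatorname{diam}(G)/c_* .
\]
With (i) and (ii), this proves the criterion. If $G$ is convex and the ball is centred at the origin, then $G_\delta\subset(1+\delta/r)G$. So $\cT(G_\delta)\le(1+\delta/r)\cT(G)$, and $T_+=T_-$.
\end{proof}

For the rest of this section $v\equiv0$ and $M(\xi)=B_1-iA(\xi)$. The equation becomes
\begin{equation}\label{free}
dy=M(D)y\,dt+B_2y\,dW(t).
\end{equation}
For $t\ge0$ and $\xi,\omega\in\R^n$ we have $|e^{tM(\xi+i\omega)}|\le e^{t|B_1|+t\lambda_{\max}(\omega)}$. By Proposition \ref{propK}(i) and the Paley--Wiener theorem, the kernel of $e^{tM(D)}$ is supported in $t\cK$. Picard iteration then shows that, for \eqref{free} in $\R^n$, the influence of initial values and of sources travels with velocities in $\cK$.

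We call \emph{monomial} any finite product of matrices $(\ad M(\xi))^jB_2$ with $j\ge0$, including the empty product $I$. Here $(\ad M)X=MX-XM$. The following lemma is proved in Appendix \ref{SA}.

\begin{lemma}\label{lemalg}
Under Condition \ref{cond2} there is a scalar polynomial $p\ne0$ such that, for every constant matrix $X$, the matrix $p(\xi)X$ is a linear combination of monomials with scalar polynomial coefficients.
\end{lemma}

Let $p_0$ be the homogeneous part of highest degree of $p$. A distribution $g$ with values in a Hilbert space is \emph{smooth at $(x,\omega)$} if $\|\widehat{\varphi g}(\xi)\|$ decreases rapidly in a conic neighbourhood of $\omega$, for some $\varphi\in C_0^\infty$ with $\varphi(x)\ne0$. We use three standard facts \cite[Chapters 8, 18 and 25]{Ho}, whose proofs do not change for Hilbert space values.
\begin{itemize}
\item The support of $\varphi$ may be taken arbitrarily small.
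\item Smoothness at $(x,\omega)$ is preserved by Fourier multipliers with classical symbols.
\item Let $\lambda$ be real, smooth and homogeneous of degree one in a cone around $\omega$. Let $\kappa$ be a symbol of order zero supported in a smaller cone, vanishing near the origin and equal to $1$ for large $\xi$ in a conic neighbourhood of $\omega$. Then $\kappa(D)e^{-i\delta\lambda(D)}g$ is smooth at $(x,\omega)$ if and only if $g$ is smooth at $(x-\delta\nabla\lambda(\omega),\omega)$.
\end{itemize}
We regard $y(t)$ as a function on $G$ with values in $L^2(\Omega;\Cx^N)$. The next proposition says that a singularity in any component is carried along the rays of all the families.

\begin{proposition}\label{propwf}
Assume Condition \ref{cond2}, and let $(y,0)$ be an $H^0$-trajectory. Let $\omega$ be regular with $p_0(\omega)\ne0$, and let $\lambda$ be any eigenvalue branch near $\omega$. Let $0<\delta\le t\le T$, and suppose that the closed ball with centre $x$ and radius $\delta\max_\cK|\bc|$ lies in $G$. If $y(t)$ is smooth at $(x,\omega)$, then $y(t-\delta)$ is smooth at $(x-\delta\nabla\lambda(\omega),\omega)$.
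\end{proposition}

\begin{proof}
\textbf{Step 1. Separation of the iterated integrals.}

Let $\psi\in C_0^\infty(G)$ equal $1$ near the ball, and put $f=\psi y(t-\delta)$. The process $\psi y$ solves \eqref{free} in $\R^n$ up to a source supported in $\supp\nabla\psi$. So, near $x$, the function $y(t)$ agrees with the solution of \eqref{free} in $\R^n$ that starts from $f$ at time $t-\delta$. Take a cutoff $\varphi$ supported in this neighbourhood which exhibits the smoothness of $y(t)$ at $(x,\omega)$.

Put $Q(r)=e^{-rM(D)}B_2e^{rM(D)}$. On the simplex $\Sigma_m=\{0\le r_1\le\dots\le r_m\le\delta\}$ define
\[
g_m(r,\xi)=\big[\varphi\,e^{\delta M(D)}Q(r_m)\cdots Q(r_1)f\big]^{\wedge}(\xi)\in L^2(\Omega;\Cx^N).
\]
Since $f$ is $\mathcal F_{t-\delta}$-measurable, the iterated It\^o integrals in the expansion of the solution are orthogonal. Therefore
\[
\E|\widehat{\varphi y(t)}(\xi)|^2=\E|g_0(\xi)|^2+\sum_{m\ge1}\int_{\Sigma_m}\E|g_m(r,\xi)|^2\,dr .
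\]
So every term on the right decreases rapidly in a cone around $\omega$. Each derivative in $r$ costs one derivative in $x$, and hence $\|\partial_r^\alpha g_m(r,\xi)\|_{L^2(\Omega)}\le C_{m,\alpha}\langle\xi\rangle^{|\alpha|}$. We now use the interpolation inequality $\|g\|_{H^j(\Sigma_m)}^2\le C\|g\|_{L^2(\Sigma_m)}\|g\|_{H^{2j}(\Sigma_m)}$ and the Sobolev embedding. They show that every $\partial_r^\alpha g_m(0,\xi)$ decreases rapidly in the same cone. Since $Q^{(j)}(0)=(-\ad M(D))^jB_2$, we conclude that $e^{\delta M(D)}Y(D)f$ is smooth at $(x,\omega)$ for every monomial $Y$.

Apply Lemma \ref{lemalg} to the matrix units. It follows that
\begin{equation}\label{entries}
p(D)\big(e^{\delta M(D)}\big)_{jk}\,f_l\quad\text{is smooth at }(x,\omega)\text{ for all }j,k,l .
\end{equation}

\medskip
\textbf{Step 2. Extraction of one branch.}

For large $\xi$ in a small cone around $\omega$, let $\Pi(\xi)$ be the Riesz projection of $M(\xi)/|\xi|$ for the group of eigenvalues near $-i\lambda(\xi/|\xi|)$. It is analytic in $(\xi/|\xi|,1/|\xi|)$. The matrix $|\xi|^{-1}(M+i\lambda)\Pi$ is analytic in the same variables and vanishes when $1/|\xi|=0$. So $\Pi$ and $Z=(M+i\lambda)\Pi$ are classical symbols of order zero. From $e^{\delta M}\Pi=e^{-i\delta\lambda}e^{\delta Z}\Pi$ we get
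\[
\tr\big(e^{\delta M}\,\Pi e^{-\delta Z}\big)=(\operatorname{rank}\Pi)\,e^{-i\delta\lambda}.
\]
Choose a cutoff $\kappa$ as above, supported where these symbols are defined and $|p|\ge c|\xi|^{\deg p}$. Apply the multiplier $\kappa p^{-1}(\Pi e^{-\delta Z})_{kj}$ to \eqref{entries} and sum over $j$ and $k$. We find that $\kappa(D)e^{-i\delta\lambda(D)}f$ is smooth at $(x,\omega)$. Hence $f$ is smooth at $(x-\delta\nabla\lambda(\omega),\omega)$, and $f=y(t-\delta)$ near that point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Suppose first that $T\cK\cap(\overline G-\overline G)=\emptyset$. Extend $y_0$ to an element of $H^s$ supported in $G_\delta$, with $\delta$ small, and solve \eqref{free} in $\R^n$. At time $T$ the solution is supported in $G_\delta+T\cK$, which does not meet $G$. So the system is null controllable. This applies to all large $T$ if $0\notin\cK$, and to all $T>T_\sharp$ if $G$ is convex.

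Suppose next that $G$ contains a segment $[x_0,x_0+T\bc]$ with $\bc\in\cK$. This is the case for every $T$ if $0\in\cK$, and for every $T<T_\sharp$ if $G$ is convex. By Proposition \ref{propK}(i) there are a regular $\omega$ with $p_0(\omega)\ne0$ and a convex combination $\bc'=\sum_l\theta_l\nabla\lambda_l(\omega)$ such that $[x_0,x_0+T\bc']\subset G$.

For an integer $J$, consider the polygon from $x_0$ that uses each velocity $\nabla\lambda_l(\omega)$ for the time $\theta_lT/J$ and repeats this cycle $J$ times. As $J\to\infty$ it converges uniformly to the last segment, and the duration of its edges tends to zero. So Proposition \ref{propwf} applies to each edge when $J$ is large. If a trajectory has $y(T)=0$, we follow the polygon backwards and find that $y_0$ is smooth at $(x_0,\omega)$. But for $0\neq e\in\R^N$ the function
\[
y_0(x)=|(x-x_0)\cdot\omega|^{2s+1}e
\]
lies in $H^s(G)$ and is not smooth there. Hence the system is not null controllable at time $T$.

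The remaining assertions are Proposition \ref{propK}(ii) and (iii).
\end{proof}

\appendix
\section{The proofs of Lemmas \ref{lemavg} and \ref{lemalg}}\label{SA}

\begin{proof}[Proof of Lemma \ref{lemavg}]
(i) Let $(e^k_j)_j$ be an orthonormal basis of eigenvectors of $\Lambda_k$, with eigenvalues $\lambda^k_j$. Pass to a subsequence along which $e^k_j\to e_j$ and all differences $\lambda_j^k-\lambda_l^k$ converge in $[-\infty,\infty]$. Put $j$ and $l$ in the same class if this limit is finite. For each class $a$, fix an index $j(a)$ in it and set $\tau^k_a=\lambda^k_{j(a)}$. Let $P_a$ project on the span of the $e_j$ with $j\in a$, and let $\Lambda e_j=\lim_k(\lambda^k_j-\tau^k_a)e_j$ for $j\in a$. Then \eqref{sep} holds. If there is only one class, the diameter of the spectrum stays bounded along the subsequence.

(ii) The matrix $Y_k(t)=e^{it\Lambda_k}e^{t(-i\Lambda_k+X)}$ solves $Y_k'=X_kY_k$ and $Y_k(0)=I$, where
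\[
X_k(t)=e^{it\Lambda_k}Xe^{-it\Lambda_k}=\sum_{a,b}e^{it(\tau_a^k-\tau_b^k)}e^{it\Lambda}P_aXP_be^{-it\Lambda}+o(1).
\]
The $X_k$ are uniformly bounded, and on bounded intervals they converge weakly to $e^{it\Lambda}X^\cP e^{-it\Lambda}$. The $Y_k$ are locally bounded and equicontinuous. Every locally uniform limit $Y$ solves $Y'=e^{it\Lambda}X^\cP e^{-it\Lambda}Y$ with $Y(0)=I$. Hence $Y_k\to e^{it\Lambda}e^{t(-i\Lambda+X^\cP)}$ locally uniformly. Multiply on the left by $e^{-it\Lambda_k}$ and use \eqref{sep}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemalg}]
Let $M_0=M(\xi_0)$, and let $\mathfrak A$ be the complex algebra spanned by the values of the monomials at $\xi_0$. It is invariant under $\ad M_0$. So conjugation by $e^{rM_0}$ is an automorphism of $\mathfrak A$, and it preserves the radical $\mathfrak J$ of $\mathfrak A$. The subspace $\mathfrak J\Cx^N$ is therefore invariant under $M_0$ and $B_2$. It is proper because $\mathfrak J$ is nilpotent. By Condition \ref{cond2} it is zero, so $\mathfrak A$ is semisimple.

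Every derivation of a finite-dimensional semisimple complex algebra is inner. Hence there is $M_1\in\mathfrak A$ such that $M_0-M_1$ commutes with $\mathfrak A$. It then commutes with $B_2$, with $M_1$, and so with $M_0$. By Schur's lemma it is scalar. Thus $M_0\in\mathfrak A$, the algebra $\mathfrak A$ acts irreducibly, and Burnside's theorem gives $\mathfrak A=\Cx^{N\times N}$.

Choose $N^2$ monomials whose values at $\xi_0$ form a basis of $\Cx^{N\times N}$. Let $p(\xi)$ be the determinant of their coordinates in the basis of matrix units. Then $p(\xi_0)\ne0$, and Cramer's rule gives the assertion.
\end{proof}

\end{document}
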